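# Exact k-Means Clustering of Real Numbers in Near-Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal $k$-Means clustering of $n$ points on a line can be computed sequentially in $O(n\lg n)$ time. In the worst case, the published parallel algorithms need either polynomial depth or about quadratic work. Grønlund, Larsen, Mathiasen, Nielsen, Schneider and Song asked whether a near-linear time algorithm for the regularized version of the problem can be parallelized. We answer this question, and we also solve the version with a prescribed number of clusters. For arbitrary real inputs and every $k$, a deterministic algorithm finds an exactly optimal clustering with $O(n\lg^6 n)$ work and $O(\lg^6 n)$ depth. Neither bound depends on the magnitude or precision of the input. The main step shows that an approximate dual solution confines every optimal clustering to $O(n)$ candidate clusters, among which the optimum can be found by planar shortest path computations. We also treat weighted points and Bregman Divergences of bounded condition number.

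## 1 Introduction

The $k$-Means problem asks for $k$ centroids that minimize the sum of squared distances from $n$ given points to their nearest centroid. It is NP-hard already in the plane [17]. On the line, some optimal clustering divides the sorted points $x_1\le\dots\le x_n$ into intervals, and dynamic programming solves the problem exactly.

Grønlund et al. [12] survey the 1D algorithms and extend them to other distance measures. They also study *regularized* $k$-Means, where a penalty $\lambda\ge0$ is given and one minimizes
$$\sum_{\ell=1}^n\min_{\mu\in\mathcal M}(x_\ell-\mu)^2+\lambda|\mathcal M|$$
over centroid sets $\mathcal M$ of any size. Their $O(n\lg U)$ time algorithm, for inputs of $\lg U$ bits, searches for a penalty that yields $k$ clusters. Each step of that search is a left-to-right scan. Their last open problem is to parallelize this step.

### 1.1 Earlier Work

On sorted input, Wu's dynamic program [23] takes $O(kn)$ time, and the regularized problem takes $O(n)$ time [22]. After improvements in [2, 4, 19], Chi and Lian [6] solved the problem with prescribed $k$ in $O(n\lg(2+\min\{k-1,n-k\}))$ time.

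The parallel bounds are much weaker.

- Ding's matrix search [7] runs Wu's program with $O(kn)$ work, but its $k$ stages remain sequential.
- For the regularized problem, the algorithms of [7, 8] have linear or near-linear work, and depth at least proportional to the number of clusters.
- Larmore and Przytycka [16] solve the regularized problem in $O(\sqrt n\lg n)$ time on $n$ processors.
- Repeated squaring of Monge matrices [3] has polylogarithmic depth and at least quadratic work.

Near-linear work with polylogarithmic depth is known for costs that satisfy the reverse of the Monge inequality [5]. The $k$-Means cost is not of that kind.

### 1.2 Our Contribution

We solve both versions of 1D $k$-Means exactly and deterministically with $O(n\lg^6 n)$ work and $O(\lg^6 n)$ depth, for all real inputs (Theorem 2). On any number $p\le n$ of processors, the time is thus $O((n/p)\lg^6 n)$. The model is the CREW PRAM with unit-cost arithmetic and comparisons on reals, the same operations as in [6]. The gain is in parallel time: on one processor the algorithm of [6] remains faster.

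An approximation algorithm cannot simply be run until its answer is exact. For real inputs, the costs of two clusterings may be arbitrarily close. Even for small integer inputs, the costs are sums of fractions whose common denominator need not be polynomial in $n$. We therefore proceed in three steps.

1. We compute a clustering and a dual solution with inverse polynomial relative error (Section 3).
2. We show that the dual solution leaves only $O(n)$ possible clusters, none strictly inside another (Section 4.1). This step uses the geometry of $k$-Means.
3. We optimize exactly over any such family of clusters (Section 4.2).

Step 1 follows the scaling method of Gabow [9], used in parallel by Klein and Subramanian [15]. It also uses parallel forms of two known tools: Gorbachev's sparsification of Monge matrices [11], and the sparse multiplication of Tiskin [21] and of Gawrychowski, Gorbachev and Kociumaka [10]. Step 3 combines a pairwise merging of blocks, as in [6], with Megiddo's parametric search [18] and a planar shortest path algorithm [20].

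## 2 1D k-Means as a Path Problem: A Review

We use standard parallel sorting, merging and prefix sums [14], and assume that the input is sorted and $n\ge2$.

Take vertices $0,\dots,n$. For $i<j$, the edge $(i,j)$ represents the cluster $x_{i+1},\dots,x_j$. Its weight $w(i,j)$ is the sum of squared distances from these points to their mean. Prefix sums give each weight in constant time [12], and $0\le w(i,j)\le w(0,n)$.

Unless other endpoints are named, a *path* runs from $0$ to $n$. Paths with $t$ edges are clusterings into $t$ intervals, and $\mathrm{OPT}_t$ denotes their minimum weight. An edge $(b,c)$ is *nested* in $(a,d)$ if $a<b<c<d$.

The weights are known to be concave Monge [23], which means that the left side below is nonnegative. We need a quantitative version.

**Lemma 1.** *For $a<b<c<d$,*
$$w(a,d)+w(b,c)-w(a,c)-w(b,d)\ \ge\ (x_d-x_{a+1})^2/n^2 .$$

*Proof.* The left side is the sum, over $a\le i<b$ and $c\le j<d$, of
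$$s(i,j)=w(i,j+1)+w(i+1,j)-w(i,j)-w(i+1,j+1).$$
Translate so that the $m=j-i-1\ge1$ points $x_{i+2},\dots,x_j$ have mean zero. Write $x_{i+1}=-\alpha$ and $x_{j+1}=\beta$ with $\alpha,\beta\ge0$. The cost of a cluster is its sum of squares minus its squared sum divided by its size. The sums of squares cancel in $s(i,j)$, which leaves
$$s(i,j)=\frac{\alpha^2+\beta^2}{m+1}-\frac{(\beta-\alpha)^2}{m+2}
=\frac{\alpha^2+\beta^2+2(m+1)\alpha\beta}{(m+1)(m+2)}\ge\frac{(\alpha+\beta)^2}{n^2}.$$
So all terms are nonnegative, and the term $s(a,d-1)$ gives the bound. ∎

The next exchange argument is from [2, 4].

**Lemma 2.** *Let $P=(p_0,\dots,p_a)$ and $Q=(q_0,\dots,q_b)$ be paths, and let $0\le s\le b-a$. For some $i$, either $p_i=q_{i+s}$, or $(q_{i+s},q_{i+s+1})$ is nested in $(p_i,p_{i+1})$. Exchanging the suffixes there gives paths with $a+s$ and $b-s$ edges, of total weight at most $w(P)+w(Q)$. In particular, $\mathrm{OPT}_t$ is convex in $t$.*

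*Proof.* The difference $p_i-q_{i+s}$ is nonpositive at $i=0$ and nonnegative at $i=a$. So it either vanishes somewhere or steps from negative to positive. In the first case the exchange uses the same edges. In the second it replaces the nested pair by $(q_{i+s},p_{i+1})$ and $(p_i,q_{i+s+1})$, and the Monge inequality applies. For convexity take $a=t-1$, $b=t+1$ and $s=1$. ∎

**Dual solutions.** A real number $\lambda$ and a function $\pi$ on the vertices define *reduced weights*
$$r(i,j)=w(i,j)+\lambda+\pi(i)-\pi(j).$$
Lemma 1 also holds for $r$, and a path $P$ with $t$ edges has
$$r(P)=w(P)+\lambda t+\pi(0)-\pi(n).\tag{1}$$
The pair $(\lambda,\pi)$ is *feasible* if all reduced weights are nonnegative.

We treat the two problems together. For prescribed $k$, a path is *admissible* if it has $k$ edges, and the algorithm may vary $\lambda$. In the regularized problem every path is admissible, and $\lambda$ is the given penalty. In both cases, (1) shows that the optimal clusterings are the admissible paths of least reduced weight. We call this least value the *gap* of the pair.

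**Planar layered digraphs.** Such a graph is drawn with its nodes on parallel lines and with noncrossing straight edges, each going from one line to the next.

**Theorem 1** (Subramanian, Tamassia and Vitter [20])**.** *In a planar layered digraph with $m$ nodes and nonnegative edge weights, a shortest path between two nodes can be found in $O(\lg^3 m)$ time with $m$ CREW processors.*

## 3 An $O(\lg^4 n)$ Depth Algorithm for Halving the Gap

This section uses only the Monge inequality and the bounds $0\le w(i,j)\le w(0,n)$.

### 3.1 Compact Monge Matrices

All matrices are indexed by $\{0,\dots,n\}^2$. A matrix $M$ is *Monge* if
$$M(i,j)+M(i+1,j+1)\le M(i,j+1)+M(i+1,j)$$
for all $i,j<n$. Its *core* is the set of positions $(i,j)$ where the inequality is strict. We write $\otimes$ for the $(\min,+)$ product.

Products of Monge matrices are Monge, and the leftmost row minima of a Monge matrix move weakly right as the row index grows [1, 10]. If an entry takes $O(\lg n)$ time, divide and conquer on the middle row therefore finds all row minima with $O(n\lg^2 n)$ work and $O(\lg^2 n)$ depth. The same bounds hold for multiplying a vector by the matrix.

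Call a Monge matrix *compact* if its core is listed and has size $O(n\lg^2 n)$, and each entry is available in $O(\lg n)$ time. The following lemma is a parallel counterpart of [11, Theorem 7.3].

**Lemma 3.** *Let $M\ge0$ be a Monge matrix whose entries take $O(\lg n)$ time. Let $0<\varepsilon<1$ and $0<\eta<H$, with $1/\varepsilon=O(\lg n)$ and $H/\eta=n^{O(1)}$. With $O(n\lg^4 n)$ work and $O(\lg^2 n)$ depth we can build a compact matrix $A$ such that, entrywise,*
$$0\le A\le M\qquad\text{and}\qquad A\ge(1-\varepsilon)\min\{M,H\}-n\eta .$$

*Proof.* Let $a(i)$ be the minimum of row $i$, let $z(i)$ be its leftmost position, and put $R(i,j)=M(i,j)-a(i)$. The difference $g_i(j)=R(i+1,j)-R(i,j)$ is nonincreasing in $j$. It is nonnegative at $j=z(i)$ and nonpositive at $j=z(i+1)$.

Fix a column $j$. Then $g_i(j)\le0$ on the prefix of indices $i$ with $z(i+1)\le j$, and $g_i(j)\ge0$ on the suffix with $z(i)\ge j$. At most one index lies in neither set. So a binary search in $z$ and one further evaluation give an index $c(j)$ with $g_i(j)\le0$ for $i<c(j)$ and $g_i(j)\ge0$ for $i\ge c(j)$. Hence
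$$M(i,j)=a(i)+R(c(j),j)+\sum_{\min\{i,c(j)\}\le u<\max\{i,c(j)\}}|g_u(j)|,\tag{2}$$
and every term is nonnegative.

Let $\rho$ round toward zero to the grid consisting of $0$ and the values $\pm\eta(1+\varepsilon)^h$, where $h=0,1,\dots$ runs until the magnitude first reaches $H$. The grid has $O(\lg^2 n)$ values. The function $\rho$ is nondecreasing, and
$$|g|\ge|\rho(g)|\ge(1-\varepsilon)\min\{|g|,H\}-\eta .$$
Define $A$ by replacing $g_u(j)$ with $\rho(g_u(j))$ in (2). The claimed inequalities follow, since $\min\{\cdot,H\}$ is subadditive on nonnegative numbers. Moreover,
$$A(i+1,j)-A(i,j)=a(i+1)-a(i)+\rho(g_i(j))$$
is a nonincreasing function of $j$ with $O(\lg^2 n)$ steps. So $A$ is Monge, and its core consists of these steps.

We find the steps by one binary search, of time $O(\lg^2 n)$, for each row and grid value. Put $S(i,j)=\sum_{u<i}\rho(g_u(j))$. Then
$$A(i,j)=a(i)+R(c(j),j)+S(i,j)-S(c(j),j).$$
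Each value of $S$ is a two-dimensional dominance sum over the steps and the initial values $\rho(g_u(0))$. A range tree with prefix sums and pointers between levels answers such a query in $O(\lg n)$ time. It is built by $O(\lg n)$ rounds of merging, within the stated bounds. ∎

The next structure is a parallel version of the witness structure in [10].

**Lemma 4.** *A compact matrix $A$ can be preprocessed with $O(n\lg^4 n)$ work and $O(\lg^3 n)$ depth so that any entry of $A\otimes A$, and a middle index attaining it, takes $O(\lg n)$ time.*

*Proof.* For an interval $I$ of indices, let $y_I(i,j)$ be the smallest $y\in I$ that minimizes $A(i,y)+A(y,j)$. It is determined by the increments
$$[A(i,y+1)-A(i,y)]+[A(y+1,j)-A(y,j)],\qquad y,y+1\in I.$$
These are nonincreasing in $i$ and in $j$, so $y_I$ is nondecreasing in both. They agree for rows $i$ and $i+1$ unless some such $(i,y)$ is in the core. They agree for columns $j$ and $j+1$ unless some such $(y,j)$ is in the core. Cutting at these exceptions divides the rows and the columns into intervals, the *classes* of $I$. The value $y_I(i,j)$ depends only on the classes of $i$ and $j$.

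Build a balanced binary tree of intervals over $\{0,\dots,n\}$. Each level has $O(n\lg^2 n)$ classes, which we list by sorting the core. A row class of $I$ lies within one row class of each child, and we store pointers to these two classes. We also store its *threshold*, the first column $j$ for which $y_I(i,j)$ lies in the right child, or $\infty$ if there is none. To find $y_I(i,j)$, locate the class of $i$ by binary search and then descend, comparing $j$ with one threshold per level. This takes $O(\lg n)$ time.

We compute the thresholds bottom-up. Whether $y_I(i,j)$ lies in the right child is decided in $O(\lg n)$ time by querying both children. List the row classes in decreasing order and the column classes in increasing order, and place a row before a column exactly when the answer is yes. By monotonicity this is a total order, so merging the two lists gives all thresholds. Parallel merging uses linearly many comparisons in $O(\lg n)$ rounds. Each level therefore takes $O(n\lg^3 n)$ work and $O(\lg^2 n)$ depth. ∎

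### 3.2 Improving a Dual Solution

**Lemma 5.** *Given a feasible pair and an upper bound $\Delta>0$ on its gap, we can compute with $O(n\lg^5 n)$ work and $O(\lg^4 n)$ depth:*

*(a) an admissible path $P$ with $r(P)\le2\Delta$;*

*(b) a feasible pair with gap at most $\Delta/2$. In the regularized problem, $\lambda$ is unchanged.*

*Proof.* Let $\Gamma\le\Delta$ be the gap, and set
$$L=\lceil\lg(n+2)\rceil,\quad T=2^L-1>n,\quad \varepsilon=\frac1{8L},\quad \eta=\frac{\Delta}{16nT},\quad H=8T\Delta .$$
The number $B=H+w(0,n)+|\lambda|+2\max_v|\pi(v)|$ bounds all reduced weights. Define
$$W(i,j)=\begin{cases}r(i,j)&i<j,\\ 2B(i-j+1)&i\ge j.\end{cases}$$
This nonnegative matrix is Monge. For $j\ge i+2$, the inequality at $(i,j)$ is the one for $r$. For $j=i+1$, its left side is at most $2B$ and its right side at least $2B$. For $j=i$, the left side is $4B$ and the right side at least $4B$. For $j<i$ it is an equality.

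A *walk* is any sequence of vertices, weighted by $W$. A walk of weight less than $H$ moves forward in every step.

*Approximate powers.* Obtain $A_0$ by applying Lemma 3 to $W$. For $1\le i<L$, obtain $A_i$ by applying it to $A_{i-1}\otimes A_{i-1}$, whose entries Lemma 4 supplies. This takes $O(n\lg^5 n)$ work and $O(\lg^4 n)$ depth.

Following the minimizing middle indices recursively expands an entry $A_i(u,v)$ into a walk $\omega$ of $2^i$ steps from $u$ to $v$. By induction on $i$ and the subadditivity of $\min\{\cdot,H\}$,
$$A_i(u,v)\ge(1-\varepsilon)^{i+1}\min\{W(\omega),H\}-(2^{i+1}-1)n\eta .$$

Let $d_0=(0,\infty,\dots,\infty)$. For $t=2^{i_1}+2^{i_2}+\dots\le T$ with $i_1>i_2>\cdots$, define
$$d_t=d_0\otimes A_{i_1}\otimes A_{i_2}\otimes\cdots .$$
We do not compute all these vectors. They have three properties.

1. The value $d_t(v)$ is at most the weight of any $t$-step walk from $0$ to $v$, because Lemma 3 never increases an entry.
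2. For $t\ge1$, the value $d_t(v)$ expands into a $t$-step walk $\omega$ from $0$ to $v$ with
$$d_t(v)\ge\tfrac78\min\{W(\omega),H\}-\Delta/8.\tag{3}$$
This uses $(1-\varepsilon)^L\ge7/8$ and $2tn\eta\le\Delta/8$. In particular, $d_t(v)\ge6T\Delta$ if $W(\omega)\ge H$, which always holds for $t>n$.
3. For $t<T$ we have $d_{t+1}\le d_t\otimes W$. Indeed, if the binary expansion of $t$ ends in exactly $j$ ones, then $A_j\le A_{j-1}\otimes\dots\otimes A_0\otimes W$.

For $|\theta|\le\Delta$ put
$$\psi_\theta(v)=\min_{0\le t\le T}\bigl(d_t(v)+\theta t\bigr).$$
To compute this vector, start from $\psi=d_0$ and replace $\psi$ by $\min\{\psi,\ \psi\otimes A_i+\theta2^i\}$ for $i=L-1,\dots,0$. This takes $O(n\lg^3 n)$ work and $O(\lg^3 n)$ depth.

*Proof of (a).* Take $t=k$, or in the regularized problem take the $t$ that attains $\psi_0(n)$. Property 1 gives $d_t(n)\le\Delta$. By (3), the expanded walk has weight at most $9\Delta/7<H$, so it is an admissible path. We recover it by tracing back at most $L$ vector products and then expanding all entries in parallel, one level at a time.

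*Feasibility in (b).* For $|\theta|\le\Delta$, let
$$\sigma(v)=\min\{\psi_\theta(v),\ (3T-v)\Delta\}.$$
We claim that $(\lambda+\theta,\pi+\sigma)$ is feasible, that is, $\sigma(j)\le\sigma(i)+r(i,j)+\theta$ for all $i<j$. If $\sigma(i)=(3T-i)\Delta$, then $\sigma(j)\le\sigma(i)-\Delta$, which suffices. Otherwise $\sigma(i)=d_t(i)+\theta t<3T\Delta$ for some $t$. Property 2 excludes $t=T$, so Property 3 gives
$$\sigma(j)\le d_{t+1}(j)+\theta(t+1)\le\sigma(i)+r(i,j)+\theta .$$
Note also that $\sigma(0)\le0$.

*The regularized gap.* Choose $\theta=0$. Every walk from $0$ to $n$ has weight at least $\Gamma$, so (3) gives $\sigma(n)\ge\frac78\Gamma-\Delta/8$. The new gap is $\Gamma+\sigma(0)-\sigma(n)\le\Delta/4$.

*The gap for prescribed $k$.* Put $h(\theta)=\psi_\theta(n)-\theta k$. Since $(3T-n)\Delta-\theta k\ge\Delta$, the new gap satisfies
$$\Gamma+\theta k+\sigma(0)-\sigma(n)\le\Gamma-\min\{h(\theta),\Delta\}.\tag{4}$$

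Let $\phi(t)$ be the least reduced weight of a path with $t$ edges. This function is nonnegative, it is convex by Lemma 2 and (1), and $\phi(k)=\Gamma$. Where they exist, its left slope at $k$ is at most $\Gamma$ and its right slope is at least $-\Gamma$. So some $s\in[-\Gamma,\Gamma]$ satisfies $\phi(t)\ge\Gamma+s(t-k)$ for $1\le t\le n$.

Consider $\theta=-\frac78s$ and a term $d_t(n)+\theta(t-k)$ of the minimum defining $h(\theta)$. The term for $t=0$ is infinite. If the walk of the term has weight less than $H$, then by (3) the term is at least
$$\tfrac78\bigl(\phi(t)-s(t-k)\bigr)-\Delta/8\ge\tfrac78\Gamma-\Delta/8 .$$
Otherwise it is at least $5T\Delta$. Hence $\max_{|\theta|\le\Delta}h(\theta)\ge\frac78\Gamma-\Delta/8$.

The function $h$ is concave and $T$-Lipschitz. Maximize it over the multiples of $\Delta/(8T)$ in $[-\Delta,\Delta]$ by binary search, using $O(\lg n)$ evaluations. The resulting $\theta$ has $h(\theta)\ge\frac78\Gamma-\Delta/4$. By (4), the new gap is at most $3\Delta/8$. ∎

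Suppose we start with gap at most $\Delta_0$ and are given $0<\delta\le\Delta_0$. We repeat (b) until the bound is at most $\delta/2$, and then apply (a). After $O(1+\lg(\Delta_0/\delta))$ applications of Lemma 5, we have a feasible pair and an admissible path of reduced weight at most $\delta$.

## 4 From Approximate to Exact Clusterings

### 4.1 Reduction to $O(n)$ Candidate Clusters

Call a set of edges *nest-free* if none of them is nested in another. These are the one-queue layouts of Heath and Rosenberg [13]. Distinct edges $(i,j)$ of a nest-free set have distinct sums $i+j$, so an interval of $m$ vertices contains fewer than $2m$ of them.

**Lemma 6.** *Let $(\lambda,\pi)$ be feasible, and let $\delta>0$ satisfy $\lambda\ge40n^3\delta$. With $O(n\lg^2 n)$ work and $O(\lg^2 n)$ depth we can list a nest-free graph $G$ that contains every path of reduced weight at most $\delta$.*

*Proof.* Define $\tau>0$ by $\tau^2=2n^2\delta$. Comparisons with $\tau$ are made by squaring. Call an edge $(i,j)$

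- *light* if $r(i,j)\le\delta$;
- *narrow* if $x_j-x_{i+1}\le\tau$, and *wide* otherwise;
- *isolated* if $x_{i+1}-x_i>\tau$ and $x_{j+1}-x_j>\tau$, where $x_0=-\infty$ and $x_{n+1}=\infty$.

Let $G$ consist of the light edges that are wide or isolated.

*The graph is nest-free.* Suppose that a light edge $(b,c)$ is nested in a light edge $(a,d)$. By Lemma 1 and feasibility,
$$(x_d-x_{a+1})^2/n^2\le r(a,d)+r(b,c)\le2\delta.\tag{5}$$
So both edges are narrow. The inner edge is not isolated, because $x_b$ and $x_{b+1}$ both belong to the outer cluster. Hence it is not in $G$.

*The graph contains all paths of small reduced weight.* Let $r(P)\le\delta$. Then every edge of $P$ is light. Suppose that $P$ has a cluster $C$, with mean $\mu$, that is narrow and not isolated. An adjacent cluster $C'$, with mean $\mu'$, then has an end point $x$ next to $C$ that is within $2\tau$ of every point of $C$.

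Move $x$ into $C$, dropping $C'$ if it becomes empty. The resulting path $P'$ has no more edges than $P$. Keeping the old centroids gives an upper bound on its weight, so
$$0\le r(P')\le\delta+(x-\mu)^2-(x-\mu')^2 .$$
Thus $(x-\mu')^2\le\delta+4\tau^2\le5\tau^2$. Every $y\in C$ therefore satisfies $(y-\mu')^2\le2(4\tau^2+5\tau^2)=18\tau^2$.

Now return to $P$ and merge $C$ with $C'$. Using $\mu'$ as centroid shows that this adds at most $18n\tau^2=36n^3\delta$ to the weight. It also saves one edge. The merged path has reduced weight at most $\delta+36n^3\delta-\lambda<0$, which contradicts feasibility.

*Listing the edges.* A narrow isolated cluster is a maximal run of points with consecutive distances at most $\tau$. There are at most $n$ such runs, and we test each one.

For the wide edges, compute the leftmost row minima $z(i)$ of the matrix $W$ from Lemma 5. Call a row *live* if it has a light edge. In that case $(i,z(i))$ is light. Let $i^-$ and $i^+$ be the live rows just before and after a live row $i$. Every wide light edge $(i,j)$ satisfies
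$$z(i^-)\le j\le z(i^+),$$
where a missing bound is read as $0$ or $n$. Otherwise the edge would form a nested pair with $(i^-,z(i^-))$ or $(i^+,z(i^+))$, and (5) would make it narrow. Since $z$ is nondecreasing, these ranges have total length $O(n)$, and we test all their members. ∎

### 4.2 Exact Shortest Paths in Nest-Free Graphs

In this subsection all paths lie in a nest-free graph $G$. A path between two vertices is *$\lambda$-shortest* if it minimizes its weight plus $\lambda$ times its number of edges.

Theorem 1 does not apply directly, since a vertex may be reached with many different numbers of edges. We obtain suitable layers by merging the solutions of adjacent blocks. The next lemma is related to [6, Lemma 4.6].

**Lemma 7.** *Let $P=(p_0,\dots,p_a)$ be the concatenation of two $\lambda$-shortest paths $P_1$ and $P_2$. Some $\lambda$-shortest path $(q_0,\dots,q_b)$ from $p_0$ to $p_a$ satisfies $|b-a|\le1$ and $p_{t-1}\le q_t\le p_{t+1}$ for all $t$. Here indices of $P$ outside $[0,a]$ are replaced by the nearest end.*

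*Proof.* Take any $\lambda$-shortest path $Q$. Let $u$ be its last vertex on $P_1$ and $v$ its first vertex on $P_2$, so $u\le v$. Subpaths of $P_1$ and $P_2$ are $\lambda$-shortest, so we may assume that $Q$ follows $P$ up to $u$ and from $v$ onward. Strictly between $u$ and $v$, it avoids $P$.

Give $p_s$ rank $s$, and give each vertex strictly between $p_s$ and $p_{s+1}$ rank $s+\frac12$. Since $G$ is nest-free, an edge raises the rank by

- exactly $1$ if neither end is on $P$;
- $\frac12$ or $\frac32$ if one end is on $P$;
- $1$ or $2$ if both ends are on $P$.

The part of $Q$ from $u$ to $v$ is empty, or a single edge, or has exactly two edges of the second kind and all others of the first kind. So the rank of $q_t$ is always within $1$ of $t$. ∎

Given $P$, we build a layered graph for each positive $b\in\{a-1,a,a+1\}$. Layer $0$ is $\{p_0\}$, layer $b$ is $\{p_a\}$, and every other layer $t$ is a copy of the interval $[p_{t-1},p_{t+1}]$. Consecutive layers are joined by the edges of $G$, with weights $w$.

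Each vertex has $O(1)$ copies, so this graph has size $O(p_a-p_0)$. If each layer is drawn in increasing order, two crossing edges would be a nested pair of $G$. The graph is therefore planar layered, and Theorem 1 finds a shortest path across it if one exists.

We call the at most three resulting paths the *candidates* of $P$. They do not depend on $\lambda$. For every $\lambda$ for which $P_1$ and $P_2$ are $\lambda$-shortest, one of the candidates is $\lambda$-shortest. If $P$ is a single edge, one of its candidates is $\lambda$-shortest for every $\lambda$, because a path of three or more edges between its ends would contain a nested edge.

**Lemma 8.** *Let $G$ be nest-free with nonnegative weights, and let a path $P_0$ in $G$ be given. A $\lambda$-shortest path can be found with $O(n\lg^4 n)$ work and $O(\lg^4 n)$ depth. If $P_0$ has $k$ edges, a minimum weight path with $k$ edges can be found with $O(n\lg^6 n)$ work and $O(\lg^6 n)$ depth.*

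*Proof.* Build a balanced binary tree whose leaves are the edges of $P_0$, and process it bottom-up. A leaf keeps the best candidate of its edge under the penalty $\lambda$. An inner node concatenates the paths of its children and keeps the best candidate of the result. By Lemma 7, the root obtains a $\lambda$-shortest path. The layered graphs on one level have total size $O(n)$, which gives the first bound.

For the second bound, maintain an interval $[\lambda^-,\lambda^+]$ together with

- a $\lambda^-$-shortest path $P^-$ with at least $k$ edges;
- a $\lambda^+$-shortest path $P^+$ with at most $k$ edges.

Initially $\lambda^\pm=\pm(1+\sum_{e\in G}w(e))$. These penalties force the fewest and the most edges respectively, so the existence of $P_0$ gives both conditions.

Process the tree again. The invariant is that each processed node holds a path that is $\lambda$-shortest for every $\lambda\in[\lambda^-,\lambda^+]$. On the next level, compute all candidates. Two candidates of one node have different numbers of edges, so they tie at exactly one penalty.

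Sort the $O(n)$ tie values that lie in $(\lambda^-,\lambda^+)$ and binary search among them. To test a value, run the first algorithm on all of $G$. If its path has at least $k$ edges, replace $(\lambda^-,P^-)$, and otherwise replace $(\lambda^+,P^+)$. After $O(\lg n)$ tests, no tie value remains in the open interval. Each node then has a candidate that is best on the whole closed interval, which restores the invariant. There are $O(\lg^2 n)$ tests in total.

Let $Q$ be the path at the root. If $Q$ has at least $k$ edges, pair it with $P^+$, and otherwise with $P^-$. The two paths are shortest for a common penalty, and their edge counts bracket $k$. Apply Lemma 2 with $a+s=k$. Since $G$ is nest-free, the exchange occurs at a common vertex, so both new paths lie in $G$. Their total penalized weight is unchanged, so both are shortest. One of them has $k$ edges, and it has minimum weight among all such paths. ∎

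### 4.3 The Complete Algorithm

It remains to meet the condition $\lambda\ge40n^3\delta$ after only $O(\lg n)$ applications of Lemma 5.

**Regularized k-Means.** If $\lambda=0$, singleton clusters are optimal. Otherwise start with $\pi=0$. The singleton clustering shows that the gap is at most $\Delta_0=n\lambda$. Take $\delta=\lambda/(40n^3)$.

**Prescribed $k$.** We may assume $k<n$. Let $\gamma$ be the $k$th largest of the distances $x_{\ell+1}-x_\ell$. Cutting at the $k-1$ largest distances leaves clusters of diameter at most $n\gamma$. Conversely, every division into $k$ intervals leaves two consecutive points at distance at least $\gamma$ in one cluster. Hence
$$\gamma^2/2\le\mathrm{OPT}_k\le n^3\gamma^2 .$$
If $\gamma=0$, the first of these clusterings has cost zero and we are done.

Otherwise start with $\lambda=0$, $\pi=0$ and $\Delta_0=n^3\gamma^2$, and take $\delta=\gamma^2/(160n^4)$. Section 3 gives a feasible pair $(\lambda,\pi)$ and a path $P_0$ with $k$ edges and $r(P_0)\le\delta$. By (1), the singleton clustering has reduced weight $r(P_0)-w(P_0)+\lambda(n-k)$. This is nonnegative, so
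$$\lambda\ge\frac{\gamma^2/2-\delta}{n-k}\ge\frac{\gamma^2}{4n}=40n^3\delta .$$

In both problems $\Delta_0/\delta=n^{O(1)}$. So $O(n\lg^6 n)$ work and $O(\lg^5 n)$ depth produce a pair that satisfies the hypothesis of Lemma 6, and an admissible path $P_0$ with $r(P_0)\le\delta$. Every optimal admissible path has reduced weight at most $r(P_0)$. The graph of Lemma 6 therefore contains $P_0$ and all optimal admissible paths, and Lemma 8 finds one of them. This proves the main result.

**Theorem 2.** *For any $n$ real numbers and any $k$, an optimal $k$-Means clustering can be computed deterministically on a CREW PRAM with $O(n\lg^6 n)$ work and $O(\lg^6 n)$ depth. The same holds for regularized $k$-Means with any real penalty $\lambda\ge0$.*

## 5 Extending to Other Distance Measures

### 5.1 Weighted Points and Bregman Divergences

Give each point $x_\ell$ a mass $m_\ell\ge1$, and let $Z=\sum_\ell m_\ell$. Let $D_f(x,y)=f(x)-f(y)-f'(y)(x-y)$, where $f$ and $f'$ take constant time to evaluate. Suppose that, after scaling $f$, a given *condition number* $\kappa\ge1$ satisfies
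$$(x-y)^2\le D_f(x,y)\le\kappa(x-y)^2\qquad\text{for all }x,y\in[x_1,x_n].$$
For positive inputs one may take $\kappa=x_n/x_1$ for the generalized Kullback–Leibler divergence, and $\kappa=(x_n/x_1)^2$ for the Itakura–Saito divergence.

The best centroid of a cluster is its weighted mean $\mu$. A cluster of total mass $m$ then costs $\sum m_\ell f(x_\ell)-mf(\mu)$, which prefix sums give in constant time. Squared distances were used in three places, which we now revisit.

**Lemma 1.** The cost is linear in $f$, and $\tilde f(x)=f(x)-x^2$ is convex. We first check that the part due to $\tilde f$ is Monge. The sums over points cancel in the inequality. Adding an affine function to $\tilde f$ changes no cost, so we may assume that $\tilde f$ vanishes at the means of $(a,c)$ and $(b,d)$. The means of $(a,d)$ and $(b,c)$ lie between these two, where $\tilde f\le0$. This is the required inequality.

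For the part due to $x^2$, let the inner points have mass $m$ and the two end points masses $p$ and $q$. The calculation in Lemma 1 becomes
$$s(i,j)=\frac1{m+p+q}\left(\frac{p^2q\,\alpha^2}{m+p}+2pq\,\alpha\beta+\frac{pq^2\beta^2}{m+q}\right)\ge\frac{(\alpha+\beta)^2}{Z^2}.$$
So the lemma holds with $Z$ in place of $n$.

**Lemma 6.** Take $\tau^2=2Z^2\delta$. The moved point $x$ has mass at least one, so $D_f(x,\mu')\le\delta+D_f(x,\mu)\le5\kappa\tau^2$. Hence $(y-\mu')^2\le18\kappa\tau^2$ for every $y\in C$, and merging adds at most $36\kappa^2Z^3\delta$. The lemma therefore holds when $\lambda\ge40\kappa^2Z^3\delta$.

**The choice of $\delta$.** Now $\gamma^2/2\le\mathrm{OPT}_k\le\kappa Z^3\gamma^2$. Section 4.3 applies with $\delta=\gamma^2/(160\kappa^2Z^4)$ for prescribed $k$, and with $\delta=\lambda/(40\kappa^2Z^3)$ for the regularized problem. It uses $O(\lg(\kappa Z))$ applications of Lemma 5.

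**Theorem 3.** *For real inputs, weighted Bregman clustering with a prescribed $k$ or a given penalty can be solved exactly with $O(n\lg^5 n\,\lg(\kappa Z))$ work and $O(\lg^5 n\,\lg(\kappa Z))$ depth.*

### 5.2 k-Medians

The absolute distance cost is Monge and has constant time edge weights [12], so Section 3 applies to it. Lemma 1 does not hold for this cost, and we obtain an exact result only for integers. For integer inputs in $[0,U]$, every path has an integer weight of at most $nU$. Start with $\lambda=0$, $\pi=0$ and $\Delta_0=nU$, and take $\delta=1/2$. The resulting path with $k$ edges is within $1/2$ of the optimum, and hence optimal. This takes $O(n\lg^5 n\lg(nU))$ work and $O(\lg^4 n\lg(nU))$ depth.

## Final Remarks

Exact 1D $k$-Means has near-linear work and polylogarithmic depth on all real inputs. We have not implemented the algorithm or tried to minimize the logarithmic factors. Three questions remain.

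- Can the work be reduced to $O(n\lg n)$, matching [6], while the depth stays polylogarithmic?
- Can $k$-Medians be solved within the bounds of Theorem 2 for real inputs?
- Can the dependence on $\kappa$ and $Z$ be removed from Theorem 3?
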